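# Withholding dissent can speed up recovery in optimally scheduled discussion

Claude

*Autonomous unpublished manuscript*

## Abstract

In the discussion model of Mansuri et al. (2026), agents withhold dissent at rate $c$, and a well-mixed team cannot amplify a rare correct minority once $c$ exceeds a critical rate. We ask how fast the same agents can recover when we choose the team size and who reads whom in each round, independently of what is said. We assume positive internalization and a positive net correction rate $\gamma$. As the single-agent accuracy $p$ tends to zero, recovery takes at least $(1-o(1))\ln(1/p)/\ln\lambda$ rounds, for an explicit $\lambda\in(1,2)$. For $0<c<1$ and an internalization rate below one, this bound is attained if and only if $\lambda$ is at least the golden ratio. The condition holds whenever $0.81\le c<1$, and for small $p$ such teams can recover faster than any team that never withholds. At fixed $p\le1/3$, fixed internalization, and fixed $0<c<1$, recovery takes $O(\log(2/\gamma))$ rounds, whereas every team with $c=0$ needs $\Omega(1/\gamma)$ rounds.

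## 1 Introduction

How many rounds does a correct minority need to win a discussion? Mansuri et al. (2026) model LLM agents that withhold dissent, internalize what they state, and reconsider when they see disagreement. When each agent reads a random sample of at least three statements, a rare correct minority grows only if the withholding rate $c$ is below $c^*=\gamma/(\gamma+a)$. Here $\gamma$ is the net correction rate and $a$ is the internalization rate. Their analysis offers two ways around this threshold: lower $c$, or show each agent a single statement.

Both ways are slow when correction is weak. We show that setting $c=0$, or showing single statements, costs at least order $1/\gamma$ rounds on every network. The designer of a multi-agent system has a further option, which is to choose who reads whom. We ask how much this option can achieve.

A conforming agent treats a narrow majority as if it were unanimous. If correct statements are rare but arrive in narrow majorities, conformity doubles them. The designer does not know which agents are correct, so the difficulty is to arrange narrow majorities blindly, round after round.

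We prove that no schedule fixed in advance amplifies the correct answer by more than an explicit factor $\lambda$ per round. For $0<c<1$, we construct schedules that attain this factor whenever $\lambda$ is at least the golden ratio $\varphi=(1+\sqrt5)/2$. When $\lambda<\varphi$ and $a<1$, we prove that no schedule attains it.

The optimal factor tends to $2$ as $c\uparrow1$, while at $c=0$ it never exceeds $\varphi$. Strong withholding therefore changes from an obstacle to an advantage once a sufficiently large team is scheduled for it. These are theorems about the model, and we make no empirical claim about LLMs.

## 2 Mathematical model

### 2.1 Agents, update rules, and schedules

Agent $i$ has a belief $z_{i,t}$ and a statement $y_{i,t}$, each equal to $1$ if correct and $0$ otherwise. The initial values $y_{i,0}=z_{i,0}$ are independent and equal $1$ with probability $p$.

A *schedule* specifies a finite team and, for each agent $i$ and round $t\ge1$, a nonempty set of other agents whose previous statements $i$ reads. It may depend on the model parameters. It may also be random, provided it is independent of the initial beliefs and the agents' random choices. Let $x_{i,t}$ be the correct share of the statements that $i$ reads in round $t$.

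The updates are those of Mansuri et al., including their rule for ties. An agent opposed by a strict majority withholds with probability $c$. It then states the majority answer and adopts it with probability $a$. In all other cases the agent states its belief and may reconsider. An incorrect belief then changes with probability $ux$, and a correct belief changes with probability $v(1-x)$, where
$$u=\rho r,\qquad v=\rho(1-r),\qquad \gamma=u-v .$$
Here $\rho$ is the reconsideration rate and $r$ is the probability that reconsideration reaches the correct answer. Throughout,
$$0<a\le1,\qquad 0<\rho\le1,\qquad \tfrac12<r\le1,\qquad 0\le c<1 .$$

Write $\beta=1-ca-(1-c)v>0$. Given belief $z$ and observed share $x$, the next belief is correct with probability $f(z,x)$, where
$$
f(0,x)=\begin{cases}ux,&x\le\frac12,\\ ca+(1-c)ux,&x>\frac12,\end{cases}
\qquad
f(1,x)=\begin{cases}\beta+(1-c)vx,&x<\frac12,\\ 1-v(1-x),&x\ge\frac12.\end{cases}
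$$
The next statement is correct with probability
$$g(z,x)=(1-c)z+c\,\mathbf 1\{x>\tfrac12\}+cz\,\mathbf 1\{x=\tfrac12\}.$$

Fix $\varepsilon\in(0,1/4]$. A team *recovers* at round $T$ if, with probability at least $1-\varepsilon$, more than half of its round-$T$ statements are correct. Let $T^*(p)$ be the least such $T$ over all schedules.

### 2.2 Amplification limit

Define $\alpha=\max\{u/2,\ ca+(1-c)u/2\}$. The update probabilities satisfy (Appendix A.1)
$$f(z,x)\le\beta z+2\alpha x,\qquad g(z,x)\le(1-c)z+2cx. \tag{1}$$

Condition on the schedule, and let $Z_t=\max_i\Pr(z_{i,t}=1)$ and $Y_t=\max_i\Pr(y_{i,t}=1)$. Because $\mathbb E x_{i,t+1}\le Y_t$, taking expectations in (1) gives
$$
\begin{pmatrix}Z_{t+1}\\Y_{t+1}\end{pmatrix}\le
\begin{pmatrix}\beta&2\alpha\\1-c&2c\end{pmatrix}
\begin{pmatrix}Z_t\\Y_t\end{pmatrix}. \tag{2}
$$
This step requires no independence between agents. The leading eigenvalue of the matrix is
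$$\lambda=\frac{\beta+2c+\sqrt{(\beta-2c)^2+8\alpha(1-c)}}{2}, \tag{3}$$
with eigenvector $(w,1)$, where $w=(\lambda-2c)/(1-c)$.

**Theorem 1.** *We have $\max\{1,2c\}<\lambda<2$. Under every schedule, the team majority is correct at round $T$ with probability at most $2p\lambda^T/\min\{1,w\}$. If $c=0$, then $w>1$ and $\lambda\le\min\{\varphi,1+\gamma\}$.*

## 3 Results

### 3.1 The optimal number of rounds

We measure the best amplification per round by
$$\underline\Lambda=\liminf_{p\to0}p^{-1/T^*(p)},\qquad \overline\Lambda=\limsup_{p\to0}p^{-1/T^*(p)},$$
with all rates held fixed.

**Theorem 2.** *Let $0<c<1$.*

*(a) If $\lambda\ge\varphi$, then*
$$T^*(p)=(1+o(1))\,\frac{\ln(1/p)}{\ln\lambda}\qquad(p\to0).$$
*For every $\delta>0$ and all sufficiently small $p$, a team of at most $p^{-1-\delta}$ agents recovers within $(1+\delta)\ln(1/p)/\ln\lambda$ rounds. Each agent reads at least three statements per round, and at most a number that does not depend on $p$.*

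*(b) If $\lambda<\varphi$ and $a<1$, then $\overline\Lambda<\lambda$.*

*(c) In all cases, $\underline\Lambda>1$ and $\lambda-u/2\le\underline\Lambda\le\overline\Lambda\le\lambda$.*

The exponent of the team size is also optimal. A team with no initially correct agent stays incorrect, so recovery needs $\Omega(1/p)$ agents.

The golden ratio comes from a packing constraint. Suppose exactly one of $n$ small committees is correct. We want a large group of agents to state the correct answer by a narrow majority, whichever committee that is.

In its last round, the group can read a narrow majority that covers a fraction $\lambda^{-1}$ of the committees. In earlier rounds it can read groups that cover fractions $\lambda^{-2},\lambda^{-3},\ldots$, and these earlier readings act through its beliefs. Convincing an agent twice is wasteful, so the earlier sets should be disjoint. They fit exactly when
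$$\lambda^{-2}+\lambda^{-3}+\cdots=\frac1{\lambda(\lambda-1)}\le1,$$
which is the condition $\lambda\ge\varphi$. Appendices A.3 and A.4 turn this packing into a schedule. Appendix A.5 shows that the obstruction applies to every schedule.

Since $\lambda>2c$, Theorems 1 and 2 give the following comparison.

**Corollary.** *If $\varphi/2\le c<1$, then for all sufficiently small $p$ an optimally scheduled team recovers in fewer rounds than every team with $c=0$. This holds even if the latter has $\rho=r=1$.*

Table 1 evaluates (3) at the rates used in the phase diagram of Mansuri et al. For these rates, $c^*\approx0.545$, and Theorem 2(a) applies for $c\ge0.647$.

| Withholding rate $c$ | 0 | 0.7 | 0.8 | 0.9 |
|---|---|---|---|---|
| Well-mixed team | 1.380 | 0.867 | 0.768 | 0.653 |
| Optimal schedule | at most 1.380 | 1.663 | 1.760 | 1.873 |

**Table 1.** Amplification per round for $a=0.5$, $\rho=1$, $r=0.8$. The well-mixed entry is the spectral radius of the linearized map of Mansuri et al., the larger root of $\mu^2-\beta\mu-(1-c)u=0$. Their scalar $\Lambda(c)$ crosses one at the same $c^*$, but omits the one-round delay between beliefs and statements.

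### 3.2 Weak correction

The advantage of withholding grows as correction weakens. Obtaining it requires only three statements per agent per round.

**Theorem 3.** *Fix $a$ and $0<c<1$, and let $p\le1/3$.*

*(a) There is $C=C(a,c,\varepsilon)$ such that a team of at most $(p\gamma)^{-C}$ agents recovers within $C\ln(1/(p\gamma))$ rounds. In each round, each agent samples three statements from a pool that does not change over time.*

*(b) If $r$ is also fixed, then $T^*(p)=\Theta(\ln(1/(p\gamma)))$, uniformly in $p$ and $\rho$.*

*(c) If instead $c=0$, or if every agent reads one statement per round, recovery takes at least $\gamma^{-1}\ln(3/(8p))$ rounds.*

In the construction, correction serves to break a tie between two committees that disagree. Conformity then amplifies the resulting advantage geometrically.

## 4 Related Work

The model, the threshold $c^*$, and the observation that single-statement sampling has no threshold are due to Mansuri et al. (2026). Fukushima (2026) studies how a limit on the number of messages read affects the basin of an incorrect consensus. Gastner et al. (2018) analyze the consensus time of a voter model with concealed opinions. These works study specified interaction patterns, whereas our lower bounds cover all schedules.

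Local interaction is known to help a superior alternative spread (Ellison, 1993; Montanari and Saberi, 2010). Anagnostopoulos et al. (2020) show that biased majority dynamics converges quickly on cycles but, for bias below one half, takes time exponential in the minimum degree. Their agents adopt the superior opinion spontaneously, while here the all-incorrect state is absorbing. Network design can also amplify selection (Lieberman et al., 2005) or favor a known political camp (Stewart et al., 2019). We are not aware of an earlier determination of the optimal recovery time in the withholding model.

Our proofs borrow three ideas. Amplification by repeated majorities of large bundles goes back to von Neumann (1956); see also Valiant (1984). The recursion over three overlapping subsets in Appendix A.2 is that of Kozachinskiy and Podolskii (2020, Lemma 12). Appendix A.6 trades a rare modification of the dynamics for an increase in $p$, in the spirit of Aizenman and Grimmett (1991).

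## 5 Discussion

The effect of withholding depends on the communication schedule. In a well-mixed team, strong withholding suppresses a rare correct minority. Under an optimal schedule, it lets that minority grow faster than in any team that never withholds.

Our analysis leaves several questions open. We do not determine the exact factor when $\lambda<\varphi$, and Theorem 2(b) does not cover $a=1$. The schedules are directed and use large constants, so they do not describe teams of four or five agents. Finally, the lower bounds do not apply to a moderator who routes statements according to their content.

## A Details of the proofs

### A.1 The amplification limit

The bound on $g$ in (1) is immediate. For the bound on $f$, define the slack
$$D(z,x)=\beta z+2\alpha x-f(z,x).$$
We use $2\alpha\ge u$ and $2\alpha\ge2ca+(1-c)u$.

- If $z=0$, then $D\ge0$ for $x\le1/2$, and $D\ge ca(2x-1)$ for $x>1/2$.
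- If $z=1$ and $x<1/2$, then $D=(2\alpha-(1-c)v)x\ge\gamma x$.
- If $z=1$ and $x\ge1/2$, then $D$ is affine in $x$ with slope $2\alpha-v\ge\gamma$, and $D(1,\frac12)\ge((1-c)\gamma+cv)/2$.

Since $(2x-1)_+\le x$, these cases give
$$D(z,x)\ge\min\{ca,(1-c)\gamma/2\}\,\bigl(zx+(2x-1)_+\bigr)\ge0. \tag{4}$$

**Proof of Theorem 1.** The eigenvalue $\lambda$ is the larger root of
$$Q(\mu)=(\mu-\beta)(\mu-2c)-2\alpha(1-c).$$
We have $Q(2c)<0$. We also have $Q(1)<0$, because $2\alpha>1-\beta\ge0$ and $1-2c\le1-c$. Finally, $Q(2)=2(1-c)(2-\beta-\alpha)>0$. Hence $\max\{1,2c\}<\lambda<2$ and $0<w<2$.

Iterating (2) from $(p,p)\le p(w,1)/\min\{1,w\}$ gives $Y_T\le p\lambda^T/\min\{1,w\}$. By Markov's inequality, the team majority is correct with probability at most $2Y_T$.

At $c=0$, we have $w=\lambda$ and $\lambda^2=(1-v)\lambda+u\le\lambda+1$, so $\lambda\le\varphi$. Also $Q(1+\gamma)=u\gamma>0$, so $\lambda\le1+\gamma$. ∎

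**Proof of Theorem 3(c).** For $c=0$, Theorem 1 bounds the success probability by $2p(1+\gamma)^T$. With single statements, $x\in\{0,1\}$, and so
$$f\le\beta z+(ca+(1-c)u)x,\qquad g=(1-c)z+cx.$$
The coefficients in each expression sum to at most $1+\gamma$, which gives the same bound. Recovery requires $2p(1+\gamma)^T\ge3/4$. ∎

### A.2 Collecting one correct committee

From now on, $0<c<1$. A *committee* consists of four agents who read one another. It is *right* if all its beliefs and statements are correct, and *wrong* if all are incorrect. Both states are absorbing, and being read by outsiders does not affect a committee. A *block* is a set of $M\ge4$ agents.

**Lemma 1.** *There is $C=C(a,c,\varepsilon)$ with the following property. To any $n$ committees one can attach at most $(2n/\gamma)^C$ blocks, one of which is the output. Each block member samples three statements per round from a fixed pool. Put $t_0=\lceil C\ln(2n/\gamma)\rceil$, and suppose that some committee starts right.*

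*(i) If $M\ge(2n/\gamma)^C$, then for any initial states of the other agents, the output's share of correct statements at round $t_0$ is at least $0.8$ with probability at least $1-\varepsilon/2$. The output block may be enlarged freely.*

*(ii) If every committee starts right or wrong and all blocks start incorrect, then for each fixed $t\ge t_0$, this share converges in probability as $M\to\infty$ to a constant that is at least $0.8$.*

**Proof.** Constants in this proof depend only on $a$, $c$, and $\varepsilon$.

*Stationary response.* Suppose an agent reads three independent statements, each correct with probability $x$. Put
$$m=3x^2-2x^3,\qquad h(x)=(1-c)x+cx(1-x)^2 .$$
An incorrect belief changes with probability $U=cam+uh(x)$. A correct belief changes with probability $V=ca(1-m)+vh(1-x)$. A large block with belief share $Z$ therefore has the update
$$Z'=(1-Z)U+Z(1-V),\qquad Y'=(1-c)Z+cm. \tag{5}$$
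Note that $ca\le U+V\le5/4$. The stationary statement share is
$$F(x)=cm+(1-c)\frac{U}{U+V},$$
and $F(0)=0$, $F(1)=1$.

Let $F_0$ be the same expression with $u$ replaced by $v$. With $e=x(1-x)$ and $W=ca+v(1-c+ce)$, direct substitution gives
$$F_0(x)-x=ce(2x-1)\frac{a+cve}{W},\qquad F(x)-F_0(x)=\frac{(1-c)\gamma\,h(x)V}{W(U+V)}.$$
Here $W\le1+cve$, so $(a+cve)/W\ge a$. On $[1/2,0.9]$, we have $h\ge(1-c)/2$, $V\ge0.028\,ca$, and $W(U+V)<2$. Hence $F(x)\ge x$ on $[1/2,1]$, and for a constant $\kappa>0$,
$$F(x)-x\ge\kappa\bigl(x-\tfrac12+\gamma\bigr)\qquad\text{on }[\tfrac12,0.9].$$
Iterating $F$ thus takes any $x\ge1/2$ into $[0.9,1]$ in $O(\ln(2/\gamma))$ steps. From $x\ge0.6$, it takes $O(1)$ steps.

*Wiring.* Give a right committee the value $1$ and a wrong committee the value $0$. Give a block the value $F(x)$, where $x$ is the mean value of its pool. For a set $S$ of committees, we build a block whose value is at least $0.9$ whenever some member of $S$ is right.

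- If $|S|=1$, the block reads that committee.
- If $|S|=2$, use a chain of $O(\ln(2/\gamma))$ blocks, each reading its predecessor. The first reads the union of the two singleton blocks, whose mean value is at least $1/2$.
- If $|S|\ge3$, split $S$ into three nearly equal parts and build blocks for their complements in $S$. Each complement has at most $4|S|/5$ members, and each committee lies in two of them. The union of the three blocks has mean value at least $0.6$. Append a chain of $O(1)$ blocks.

The network has depth $d=O(\ln(2n/\gamma))$ and $(2n/\gamma)^{O(1)}$ blocks.

*Committees settle.* Say that an agent *follows* if it states the majority it reads and ends the round believing it. A committee member follows with probability at least $2ca/3$.

Consider three rounds. In the first, let all members follow, so that beliefs equal statements. In the second, let all follow again, unless the split is two against two. In that case let one member state its own belief, which has probability $1-c$, while the others follow. At least three statements now agree. If all follow in the third round, the committee is right or wrong.

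Each three-round window therefore succeeds with probability bounded below. All committees settle within $O(\ln(2n))$ rounds with probability at least $1-\varepsilon/4$.

*Blocks settle.* Given the past, block members update independently. Sampling without replacement from a union of blocks changes (5) by at most $3/M$. By Hoeffding's inequality, with probability at least $1-\varepsilon/4$, all blocks obey (5) within $\eta$ from the time the committees settle until round $t_0$. This needs only $M$ polynomial in $2n/\gamma$ and $1/\eta$.

The map (5) is $3$-Lipschitz in $x$, since it is the expectation of a $[0,1]$-valued function of three Bernoulli variables. Its first coordinate contracts in $Z$ by the factor $\theta=\max\{1-ca,1/2\}$.

Restart time when the committees settle. Let $e_j(t)$ be the largest distance between statement share and value among blocks of depth at most $j$, with $e_0=0$. At depth $j$, the distance $b(t)$ of a block's belief share from its stationary share satisfies
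$$b(t+1)\le\theta b(t)+3e_{j-1}(t)+\eta,$$
and its statement error at round $t+1$ is at most $b(t)+3e_{j-1}(t)+\eta$.

Put $\bar\theta=(1+\theta)/2$ and $K=22/(1-\theta)$. We claim that $e_j(t)\le K^j(\bar\theta^t+\eta)$. If this holds at depth $j-1$, summing the geometric series gives
$$b(t)\le\frac{7K^{j-1}}{1-\theta}(\bar\theta^t+\eta),$$
and the claim at depth $j$ follows. With $\eta=K^{-d}/20$, the output error is at most $0.1$ from round $O(d)$ onward. This proves (i).

For (ii), the law of large numbers and continuity show that the shares converge to the solution of (5). That solution obeys the same estimate with $\eta=0$. ∎

**Proof of Theorem 3(a).** Take $n=\lceil p^{-4}\ln(2/\varepsilon)\rceil$ committees. Some committee starts right with probability at least $1-\varepsilon/2$. Apply Lemma 1(i), and enlarge the output to three quarters of the team. At least $60\%$ of the team then states the correct answer. ∎

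### A.3 Arranging narrow majorities

An *$(n,t)$-source* is a $t$-round schedule on $n$ input committees and finitely many auxiliary blocks and committees, with some blocks designated as its output. All auxiliary agents start with incorrect beliefs and statements. We require a *level* $x_0>1/2$ with the following property. If one input is right and all others are wrong, then the output's share of correct statements at round $t$ converges in probability to $x_0$ as $M\to\infty$, whichever input is right.

If all inputs are wrong, the output share is exactly zero. A block is *idle* when its members read only one another. We use three operations.

- **Symmetrization.** If the limiting share depends on which input is right, take $n$ copies with cyclically shifted inputs. The union of their outputs has the average limit.
- **Restriction.** Replacing some inputs by auxiliary wrong committees gives a source on fewer inputs.
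- **Dilution.** Taking several copies and adding idle blocks to the output gives a dense set of limiting shares in $(0,x_0)$.

To produce correct beliefs, we use a diluted source with level just above $1/2$ if $2a\ge u$, and just below $1/2$ otherwise. As the level tends to $1/2$, reading such a source when one of its inputs is right maps a block's belief share by
$$z\mapsto\alpha+\beta'z,\qquad
\beta'=\begin{cases}1-v/2-\alpha,&2a\ge u,\\ \beta+(1-c)v/2-\alpha,&2a<u.\end{cases} \tag{6}$$
When all its inputs are wrong, the map is $z\mapsto\beta z$.

The difference $\beta-\beta'$ equals $((1-c)\gamma+cv)/2$ in the first case and $(u-(1-c)v)/2$ in the second. Thus $0\le\beta-\beta'\le u/2$, and also $|\beta'|\le1$.

Set $b=\beta$ if $\lambda\ge\varphi$, and $b=\beta'$ otherwise. Let $\mu$ be the value of (3) with $\beta$ replaced by $b$. The derivative of (3) in $\beta$ lies in $[0,1]$, so
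$$\mu=\lambda\ \text{ if }\lambda\ge\varphi,\qquad \mu\ge\lambda-u/2\ \text{ always}. \tag{7}$$

**Lemma 2.** *For every $1<\ell<\mu$, there are $k\ge2$ and $t_0$ such that an $(n_i,t_0+i)$-source exists for every $i\ge0$, where $n_i=\lfloor k\ell^i\rfloor$.*

**Proof.** The equation $(\mu-b)(\mu-2c)=2\alpha(1-c)$ can be written as
$$\frac{2c}{\mu}+2\alpha(1-c)\sum_{j\ge0}b^j\mu^{-j-2}=1.$$
Because $c>0$ and $\ell<\mu$, there is $J$ such that
$$G:=\frac{2c}{\ell}+2\alpha(1-c)\sum_{j=0}^{J-1}b^j\mu^{-j-2}>1.$$
Take $k$ large and $\eta>0$ small. Lemma 1(ii) and symmetrization provide the sources with $i\le J$, for a suitable $t_0$.

Now let $i>J$, $n=n_i$, and $t=t_0+i$. Choose a set $R$ of $n_{i-1}$ inputs. Also choose sets $S_0,\ldots,S_{J-1}$ of inputs with
$$|S_j|=\lfloor n\mu^{-j-2}\rfloor\le n_{i-j-2}.$$
If $\lambda\ge\varphi$, make the $S_j$ disjoint, which is possible because $\sum_j\mu^{-j-2}\le1$. Otherwise make them nested, with $S_0\supseteq S_1\supseteq\cdots$.

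A new block $P$ is idle through round $t-J-1$. In round $t-1-j$, it reads the output of an $(|S_j|,t-2-j)$-source on $S_j$. This source exists by induction and restriction, and we dilute it to within $\eta$ of $1/2$ as in (6). In round $t$, the block reads an undiluted $(n_{i-1},t-1)$-source on $R$.

Suppose input $\omega$ is the right one. No limiting share read by $P$ equals $1/2$, so the law of large numbers applies in each round. The function $f$ is $1$-Lipschitz on each side of $1/2$. Hence, within an error of $J\eta$, the limiting belief share of $P$ after round $t-1$ is
$$z(\omega)=\alpha\sum_{j:\ \omega\in S_j}b^j.$$
Indeed, with disjoint sets, (6) is applied at most once, and each later round multiplies the share by $\beta$. With nested sets, (6) is applied in consecutive rounds ending at $t-1$.

Within the same error, the limiting statement share at round $t$ is $(1-c)z(\omega)+c\,\mathbf 1\{\omega\in R\}$. Its average over $\omega$ is
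$$c\,\frac{n_{i-1}}{n}+(1-c)\alpha\sum_{j<J}b^j\frac{|S_j|}{n}=\frac G2+O(J/k),$$
uniformly in $i$. For our choice of $k$ and $\eta$, this exceeds $1/2+J\eta$. Symmetrizing $P$ gives the required source. ∎

### A.4 Proof of Theorem 2(a) and (c)

Theorem 1 gives $\overline\Lambda\le\lambda$, and Theorem 3(a) gives $\underline\Lambda>1$. By (7), it remains to show that $\underline\Lambda\ge\mu$, with the stated team size, when $\mu>1$. Fix $1<\ell<\mu$.

*A relay.* Take a source from Lemma 2 with $B=n_i$ inputs, and put $\tau=t_0+i+1$. Add an output committee that starts wrong and reads the source's output in round $\tau$ only. If it sees a correct majority, all four members withhold and internalize with probability $(ca)^4$.

Fix $M$ large enough. We obtain a finite *relay* that turns exactly one right input into a right output with probability at least $\sigma=(ca)^4/2$, provided all its other agents start incorrect. The relay does not depend on $p$.

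*Trees of relays.* A tree of height zero is one committee. It is right at round $2$ with probability
$$\pi_0\ge p(1-p)^3\,\beta\,(u/3)^3\bigl((1-c)(1-v)\bigr)^4.$$
For this event, one specified member starts correct and keeps its belief while the other three reconsider. All four then state and keep their beliefs. Thus $\pi_0\ge\kappa_0p$ for $p\le1/3$ and a constant $\kappa_0>0$.

A tree of height $h$ feeds the outputs of $B$ disjoint trees of height $h-1$ into a relay. The relay starts after round $2+(h-1)\tau$. Before and after its $\tau$ rounds, its blocks are idle and its committees read only themselves. The tree has at most $C_1B^h$ agents, where $C_1\ge1$ depends on the relay.

Let $\pi_h$ be the probability that the output is right at round $2+h\tau$, and suppose $pC_1B^h\le1/2$. Consider the event that a specified subtree has a right output and that every agent outside that subtree starts incorrect. By independence, it has probability at least $\pi_{h-1}/2$. These $B$ events are disjoint, and each gives the relay its required starting state. Therefore
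$$\pi_h\ge\frac{\sigma B}{2}\,\pi_{h-1}.$$

Let $H$ be the largest integer with $pC_1B^H\le1/2$, and put $\xi=\ln(2/\sigma)/\ln B$. Then $H\le\ln(1/p)/\ln B$, and
$$\pi_H\ge\kappa_0\,pB^H(\sigma/2)^H\ge\frac{\kappa_0}{2C_1B}\,p^{\xi}.$$

*Finishing.* Run $O(p^{-\xi})$ independent trees, enough that some output is right with probability at least $1-\varepsilon/2$. Attach the network of Lemma 1 to their output committees, and apply part (i) from round $2+H\tau$. Make its output block three quarters of the team.

The team recovers in at most
$$\Bigl(\frac{\tau}{\ln B}+C_2\xi\Bigr)\ln\frac1p+O(1)$$
rounds and has $O(p^{-1-C_2\xi})$ agents, where $C_2$ does not depend on $B$. Every agent reads at least three statements, and at most a number fixed by the relay.

As $i\to\infty$, we have $\tau/\ln B\to1/\ln\ell$ and $\xi\to0$. Letting $\ell\uparrow\mu$ completes the proof. ∎

### A.5 Proof of Theorem 2(b)

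Assume $a<1$ and $\lambda<\varphi$, and condition on the schedule. Choose $L$ with
$$\sum_{k=2}^{L}\lambda^{-k}>1. \tag{8}$$

**Lemma 3.** *There is $\delta>0$ such that, for every schedule, every $t\ge L$, and every $K>0$,*
$$(Z_{t-L},Y_{t-L})\le K\lambda^{-L}(w,1)\quad\Longrightarrow\quad Y_{t+1}\le(1-\delta)\lambda K.$$

The lemma implies Theorem 2(b). Both entries in the second column of (2) are positive, so one further round gives $(Z_{t+2},Y_{t+2})\le(1-\delta')\lambda^2K(w,1)$ for a fixed $\delta'>0$. This loss recurs every $L+2$ rounds. Hence $\overline\Lambda\le\lambda(1-\delta')^{1/(L+2)}$.

**Proof of Lemma 3.** By (2), $(Z_s,Y_s)\le K\lambda^{s-t}(w,1)$ for all $s\ge t-L$. If the lemma fails, there is a sequence of instances, each with an agent $i$ satisfying
$$\Pr(y_{i,t+1}=1)=\lambda K-o(K).$$
Here $o(K)$ denotes a quantity whose ratio to $K$ tends to zero along the sequence.

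Let $\mathcal O$ be the set that $i$ reads in round $t+1$, and let $\langle\cdot\rangle$ denote the average over $j\in\mathcal O$. Write $x=x_{i,t+1}=\langle y_t\rangle$ and $\mathcal E=\{x\ge1/2\}$. The *window* is the set of rounds $t-L+1,\ldots,t-1$.

*Step 1: agent $i$ reads narrow majorities of many agents.* From the formula for $g$ and the identity $\lambda=(1-c)w+2c$,
$$\Pr(x>\tfrac12)+\Pr(x=\tfrac12,\ z_{i,t}=1)\ge2K-o(K).$$
On the other hand, $\Pr(\mathcal E)\le\mathbb E[2x\mathbf 1_{\mathcal E}]\le\mathbb E[2x]\le2K$. It follows that
$$\Pr(\mathcal E)=2K-o(K),\quad \mathbb Ex=K-o(K),\quad \mathbb E[x\mathbf 1_{\mathcal E^c}]=o(K),\quad \mathbb E(2x-1)_+=o(K).$$
Moreover, $\Pr(x>\frac12)\ge(2-w)K-o(K)$, where $w<2$. On this event, $2x-1\ge1/|\mathcal O|$. Therefore $|\mathcal O|\to\infty$.

*Step 2: the preceding rounds have no slack.* We have
$$K-o(K)=\mathbb E\langle y_t\rangle\le(1-c)\mathbb E\langle z_{t-1}\rangle+2c\,\mathbb E\langle x_t\rangle,$$
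which forces $\mathbb E\langle z_{t-1}\rangle=wK/\lambda-o(K)$. Now work backward through the identity
$$\mathbb E\langle z_s\rangle=\beta\,\mathbb E\langle z_{s-1}\rangle+2\alpha\,\mathbb E\langle x_s\rangle-\mathbb E\langle D(z_{s-1},x_s)\rangle.$$
Since $\alpha,\beta>0$, every round $s$ in the window satisfies
$$\mathbb E\langle x_s\rangle=K\lambda^{s-1-t}-o(K),\qquad \mathbb E\langle D(z_{s-1},x_s)\rangle=o(K). \tag{9}$$
By (4), it also satisfies
$$\mathbb E\langle z_{s-1}x_s\rangle=o(K),\qquad \mathbb E\langle(2x_s-1)_+\rangle=o(K). \tag{10}$$

*Step 3: the earlier correct readings occur inside $\mathcal E$.* For $s$ in the window, put $\zeta_{j,s}=z_{j,s}-f(z_{j,s-1},x_{j,s})$. Given the past, these variables are independent across $j$ and have mean zero. Since $\mathbb E\zeta_{j,s}^2\le\mathbb Ez_{j,s}\le2K$, we obtain $\mathbb E\langle\zeta_s\rangle^2\le2K/|\mathcal O|$. By the Cauchy–Schwarz inequality,
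$$\bigl|\mathbb E[\langle\zeta_s\rangle\mathbf 1_{\mathcal E^c}]\bigr|=\bigl|\mathbb E[\langle\zeta_s\rangle\mathbf 1_{\mathcal E}]\bigr|\le\frac{2K}{\sqrt{|\mathcal O|}}=o(K).$$

The same estimate holds for $y_{j,t}-g(z_{j,t-1},x_{j,t})$. Because $g\ge(1-c)z$, Step 1 gives $\mathbb E[\langle z_{t-1}\rangle\mathbf 1_{\mathcal E^c}]=o(K)$. By (9), every round in the window satisfies
$$\mathbb E[\langle z_s\rangle\mathbf 1_{\mathcal E^c}]=\beta\,\mathbb E[\langle z_{s-1}\rangle\mathbf 1_{\mathcal E^c}]+2\alpha\,\mathbb E[\langle x_s\rangle\mathbf 1_{\mathcal E^c}]+o(K).$$
The expectations are nonnegative, so backward induction gives
$$\mathbb E[\langle x_s\rangle\mathbf 1_{\mathcal E^c}]=o(K). \tag{11}$$

*Step 4: correct readings in different rounds are almost disjoint.* Fix $j\in\mathcal O$ and omit its index. Let $\psi_s$ be the probability that $z_s=1$, given all agents' statements through round $s$.

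The joint law of beliefs and statements is a product with one factor per agent. Each factor involves only that agent's beliefs and the public statements. Thus $\psi_s$ is updated by Bayes' rule using only $x_s$ and $y_s$.

Put $\theta=\min\{u,\ a,\ c(1-a),\ (1-c)/2\}>0$. Given $(z_{s-1},y_s)=(0,0),(0,1),(1,0),(1,1)$, the probability that $z_s=1$ is, respectively,
$$ux_s,\qquad a,\qquad 1-a,\qquad 1-v(1-x_s).$$
Hence $\psi_s\ge\theta x_s$.

If $x_s<1/2$, a correct agent can make either statement while keeping its belief, each with probability at least $\theta$. In that case $\psi_s\ge\theta\psi_{s-1}$. For every value of $x_s$, therefore,
$$\psi_{s-1}\le\theta^{-1}\psi_s+2\psi_{s-1}x_s.$$
For $s'<s$ in the window, start from $x_{s'}\le\psi_{s'}/\theta$ and iterate this inequality to obtain
$$x_{s'}x_s\le2\theta^{-L}\sum_{k=s'+1}^{s}\psi_{k-1}x_k.$$
The share $x_k$ is determined by statements through round $k-1$, so $\mathbb E[\psi_{k-1}x_k]=\mathbb E[z_{k-1}x_k]$. Averaging over $j$ and applying (10) gives
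$$\mathbb E\langle x_{s'}x_s\rangle=o(K). \tag{12}$$

*Step 5: the readings do not fit.* Put $e_s=\min\{1,2x_s\}$. Numbers in $[0,1]$ satisfy
$$\sum_se_s\le1+\sum_{s'<s}e_{s'}e_s,$$
because both sides are affine in each variable and the inequality holds at every vertex of the cube.

Apply this inequality over the window, multiply by $\mathbf 1_{\mathcal E}$, average over $j$, and take expectations. Equations (9)–(12) give
$$2K\sum_{k=2}^L\lambda^{-k}\le\Pr(\mathcal E)+o(K)\le2K+o(K),$$
which contradicts (8). ∎

### A.6 Proof of Theorem 3(b)

Condition on the schedule, and sample each agent's random choices for $T$ rounds in advance. In each round these include a withholding coin of probability $c$, an internalization coin of probability $a$, and an independent coin of probability $\rho$ that permits reconsideration. Together with the initial belief, the choices define a rule that maps observed shares to statements.

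We compare the team with a reference team that has $\rho=0$ and $p=1/2$. A reference agent states the observed majority when its withholding coin succeeds, and adopts it when its internalization coin also succeeds. On a tie it keeps its own answer. Its rule is therefore nondecreasing in the observed shares and in its initial belief. By symmetry, the reference majority is correct with probability at most $1/2$.

Let $\kappa=(1-c)^T$, and suppose that $\rho T\le(1/2-p)\kappa$. We couple each original agent to its reference agent according to three cases.

1. No reconsideration coin succeeds, and some withholding coin does. This has probability at most $1-\kappa$. Match it to a reference agent with the same withholding and internalization coins and an initial belief at least as large.
2. Some reconsideration coin succeeds, or the agent starts correct and no withholding coin succeeds. This has probability at most $\rho T+p\kappa\le\kappa/2$. Match it to a reference agent that starts correct and has no successful withholding coin. That outcome has probability $\kappa/2$, and such an agent always states the correct answer.
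3. In the remaining case, the original agent always states the incorrect answer. Match it to the remaining reference outcomes arbitrarily.

Use these couplings independently across agents. By induction on the round, every original statement is at most the corresponding reference statement. The original team thus succeeds with probability at most $1/2$.

For $p\le1/3$, recovery therefore requires $\rho T>(1-c)^T/6$. Since $T\le2^T$, this gives
$$T^*(p)\ge\frac{\ln(1/(6\rho))}{\ln(2/(1-c))}.$$
Theorem 1, with $\lambda<2$ and $w=2\alpha/(\lambda-\beta)\ge ca$, also gives
$$T^*(p)\ge\log_2\frac{3ca}{8p}.$$
Finally, $T^*(p)\ge1$, because the initial vote succeeds with probability at most $2p<3/4$. With $r$ fixed, $\gamma$ is a fixed multiple of $\rho$, so these three bounds imply $T^*(p)=\Omega(\ln(1/(p\gamma)))$. Theorem 3(a) supplies the matching upper bound. ∎
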